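\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\Top}{\mathrm{Top}}

\title{Tight Bounds for Social Choice and Facility Location Problems\\ given Candidate Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agents and facilities in a metric space, where the distances between facilities are known but the agents give only ordinal information. Anshelevich and Zhu showed that distortion 3 is then attainable for many objectives, provided that we optimize one objective at a time and ignore running time. We give tight bounds on what happens when either proviso is dropped. For choosing a single facility, a deterministic mechanism with distortion $\alpha$ for the total cost and $\beta$ for the median cost exists if and only if $\alpha,\beta\ge 3$ and $(\alpha-1)(\beta-1)\ge 8$. One rule, which uses only pairwise vote counts and facility distances, has distortion $1+2\sqrt2$ for all monotone symmetric norms and all percentiles from the median upward, and no deterministic rule has a smaller common bound. For opening several facilities, we show that the losses from missing information and from NP-hardness compound. Assuming $\mathrm{NP}\ne\mathrm{RP}$, the optimal polynomial-time distortion is 5 for $k$-center, even with full rankings. For mechanisms which see only top choices and fix the assignment, it is the root $3.168\ldots$ of $\gamma=3+4e^{-\gamma}$ for facility location, and $3+4/e$ for $k$-median when only specified facilities may be opened. When every facility may be opened, we prove a lower bound of $3+2/e$ for such $k$-median mechanisms.
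\end{abstract}

\section{Introduction}

Electing a candidate, choosing sites for clinics, and sending students to schools are all ways of assigning agents to facilities. A standard model places both in a metric space and takes an agent's cost to be its distance to the facility it receives. These distances are rarely available, since agents can usually say only which facility they like better. The \emph{distortion} of a mechanism \cite{PR,ABP} measures the resulting loss: it is the worst ratio between the cost of the outcome and the optimal cost, over all distances which agree with the reports.

Anshelevich and Zhu \cite{AZ} observed that the positions of the facilities are often public even when those of the agents are not, and they showed that this knowledge is powerful. It gives distortion 3 for the total cost of an election and, by a different rule, for the median cost. It also turns any $\beta$-approximation for a broad class of assignment problems into a mechanism with distortion $1+2\beta$, which uses only each agent's top choice. With unlimited computation, the bound is 3 again.

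Two gaps remained. Their rule for the median has distortion 5 for the total cost, so a designer who cares about both objectives does not get 3 for both. And their polynomial-time bounds for the NP-hard problems are well above 3, while no lower bound beyond 3 was known; closing this gap is the first open question in \cite{AZ}. Both gaps raise the same issue:

\medskip
{\em \noindent When facility positions are known, is distortion 3 still possible if the mechanism must serve several objectives at once, or must run in polynomial time?}
\medskip

We show that in both cases the answer is no, and in most of the settings we consider we find the exact bound.

\subsection{Our Contributions}

We begin with social choice. Say that a mechanism \emph{achieves} $(\alpha,\beta)$ if it has distortion at most $\alpha$ for the total cost and at most $\beta$ for the median cost. We prove that a deterministic mechanism can achieve $(\alpha,\beta)$ exactly when
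\[
\alpha\ge3,\qquad \beta\ge3,\qquad (\alpha-1)(\beta-1)\ge8
\]
(Theorem~\ref{thm-frontier}). The lower bound allows full rankings and unlimited computation. The upper bound comes from a one-parameter family of rules which use only the pairwise vote counts and the distances between candidates. One member of the family has distortion $1+2\sqrt2\approx3.83$ for every monotone symmetric norm and every percentile from the median upward. The previous bound for both objectives together was 5.

The numerical distances are needed here. If only their order is known, then every deterministic mechanism has distortion at least 5 for one of the two objectives (Theorem~\ref{thm-order}). Randomization does not give $(3,3)$ either (Theorem~\ref{thm-random}).

We then turn to facility assignment, where Table~\ref{table-results} summarizes our results. To our knowledge these are the first lower bounds above 3 for these problems with known facility positions. They show that the reduction of \cite{AZ} cannot be improved in general: the factor $1+2\beta$ is optimal for $k$-center, where $\beta=2$, and, among top-choice mechanisms, for $k$-median with specified sites, where $\beta=1+2/e$. For facility location we improve the upper bound and prove that the new bound is optimal among top-choice mechanisms.

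\begin{table}[htb]
\centering
\begin{tabular}{|l|l|c|c|c|}
\hline
 & Agents report & Upper bound & Lower bound & Upper bound\\
 & & in \cite{AZ} & here & now\\ \hline
$k$-center & full rankings & 5 & 5 & 5\\ \hline
Facility location & top choices & 3.976 & $3.168\ldots$ & $3.168\ldots$\\ \hline
$k$-median, specified sites & top choices & -- & $3+4/e$ & $3+4/e$\\ \hline
$k$-median & top choices & 6.35 & $3+2/e$ & $3+4/e$\\ \hline
\end{tabular}
\caption{Distortion of polynomial-time mechanisms given facility positions, up to an arbitrarily small additive constant. The lower bounds assume $\mathrm{NP}\ne\mathrm{RP}$ and hold for randomized mechanisms. The upper bound $3+4/e$ follows by combining \cite{AZ} with \cite{OAI}.}
\label{table-results}
\end{table}

\subsection{Discussion and Related Work}

Without candidate positions, the optimal deterministic distortion for the total cost is 3 \cite{GHS,KK}, and for the median it is 5 \cite{ABP}. Randomized rules do better for the total cost \cite{CR,Cai}. Deterministic rules which see only pairwise vote counts have distortion above $3.11$ \cite{CRTW}; our rule shows that positions remove this barrier. Simultaneous guarantees for the sums of the $k$ largest costs were studied in \cite{GKM,GHS}, and with known distances in \cite{HJA}. The median is not a norm, and these guarantees do not cover it. At one end of our family, the rule picks the candidate whose farthest defeater is closest. This resembles the median rule of \cite{AZ}, and it is the selection rule of Birg\'e's $T$-estimators in statistics \cite{Birge}. What we add is a weighting by the size of the defeat.

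Recent work with known facility positions adds approval information \cite{GKRSV} or considers group fairness \cite{Vou}. Without positions, clustering needs some distance queries to reach constant distortion \cite{Bur,PS}.

Our hardness results start from the classical reductions for $k$-center \cite{HN} and for facility location and $k$-median \cite{GK,JMS}, including the iteration argument of Guha and Khuller. These do not give our bounds directly. An agent who is close to an optimal facility may also be close to the facility which the mechanism chooses, and then the two losses do not add up. We prevent this with an instance that has many optimal solutions, any one of which may be the one near the agents. Our upper bound for facility location uses the LP rounding of \cite{CS,Svi,BA}.

\section{Model and Notation: Social Choice}

There is a set $\cA$ of $n$ agents and a set $\cF$ of alternatives, also called candidates or facilities. Agent $i$ has a strict ranking $\succ_i$ of $\cF$. We write $s(Y,W)$ for the fraction of agents with $Y\succ_i W$.

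\paragraph{Cardinal Metric Costs.} The costs come from an unknown metric $d$ on $\cA\cup\cF$, in which distinct points may be at distance 0. Its restriction $l$ to $\cF$ is known. The rankings are consistent with $d$, meaning that $Y\succ_i W$ implies $d(i,Y)\le d(i,W)$. By the triangle inequality,
\begin{equation}\label{eq-half}
P\succ_i Y\quad\Longrightarrow\quad d(i,Y)\ge l(P,Y)/2 .
\end{equation}

All our examples place agents in the same way. Let $Z\subseteq\cF$ be nonempty with diameter at most $2r$. To \emph{attach} $i$ to $Z$ at distance $r$ is to join $i$ to each member of $Z$ by an edge of length $r$. These edges create no shortcut between facilities. So if each agent is attached to some set, shortest paths give a metric which extends $l$, and
\[
d(i,X)=r+\min_{Y\in Z}l(Y,X).
\]

\paragraph{Social Cost Distortion.} The total cost of $X$ is $SC(X)=\sum_i d(i,X)$. Let $PC_r(X)$ be the $r$th smallest of the values $d(i,X)$. The median cost is $\med(X)=PC_{\lfloor n/2\rfloor+1}(X)$, as in \cite{AZ}, and the \emph{upper percentiles} are the $PC_r$ with $r>n/2$. A mechanism has distortion at most $\rho$ for an objective if, on every instance and for every consistent $d$, the cost of its outcome is at most $\rho$ times the optimal cost. For a randomized mechanism we take the expected cost.

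\section{Distortion of Social Choice Mechanisms}

\subsection{Total and Median Social Cost Together}

Fix $\lambda\in[1,2]$ and let $\psi(s)=\max\{s,\lambda/2\}$. Our rule charges a candidate for its worst defeat, measured by the distance to the opponent times a weight for the size of the majority.

\begin{algorithm}[htb]
\caption{Algorithm for the total and the median social cost.}
\label{alg-vote}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{The fractions $s(Y,W)$, the distances $l$, and $\lambda\in[1,2]$.}
\Output{The winning alternative.}
For each $W$, let $\mathrm{score}(W)$ be the maximum of $\psi(s(Y,W))\cdot l(Y,W)$ over all $Y\ne W$ with $s(Y,W)\ge1/2$, or 0 if there is no such $Y$.

Return an alternative of minimum score.
\end{algorithm}

In this subsection $W$ is the winner, $Y$ is any other alternative, $L=l(Y,W)$ and $s=s(Y,W)$. We assume $L>0$, since otherwise $W$ and $Y$ have the same costs. Note that
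\begin{equation}\label{eq-move}
d(i,W)\le d(i,Y)+L \ \text{ if } Y\succ_i W,\qquad d(i,W)\le d(i,Y)\ \text{ otherwise.}
\end{equation}

\begin{lemma}\label{lem-witness}
There is an alternative $P\neq Y$ such that $s'=s(P,Y)$ and $L'=l(P,Y)$ satisfy
\[
s'\ge\tfrac12,\qquad \psi(s)L\le\psi(s')L',\qquad sL\le\lambda s'L',\qquad L\le 2L'/\lambda .
\]
\end{lemma}

\begin{proof}
If $s\le1/2$, take $P=W$. Then $s'=1-s\ge s$ and $L'=L$, so the first two inequalities hold. If $s>1/2$, then $\mathrm{score}(Y)\ge\mathrm{score}(W)\ge\psi(s)L>0$, and they hold for the $P$ which attains $\mathrm{score}(Y)$.

The third inequality follows from the second, since $s\le\psi(s)$ and $\psi(s')\le\lambda s'$. The fourth follows since $\lambda/2\le\psi\le1$.
\end{proof}

\begin{theorem}\label{thm-upper}
Algorithm~\ref{alg-vote} has distortion at most $1+2\lambda$ for the total cost, and at most $1+4/\lambda$ for every upper percentile.
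\end{theorem}

\begin{proof}
Take $P$ from Lemma~\ref{lem-witness}. By \eqref{eq-half}, at least $s'n$ agents are at distance at least $L'/2$ from $Y$. With \eqref{eq-move} this gives
\[
SC(W)\le SC(Y)+nsL\le SC(Y)+\lambda ns'L'\le(1+2\lambda)\,SC(Y).
\]
Since $s'\ge1/2$, we also have $PC_r(Y)\ge L'/2$ for every $r>n/2$. Therefore
\[
PC_r(W)\le PC_r(Y)+L\le PC_r(Y)+2L'/\lambda\le(1+4/\lambda)\,PC_r(Y).\qedhere
\]
\end{proof}

\subsubsection{Generalizing the Total Cost: Symmetric Norms}

Let $\Top_k(X)$ be the sum of the $k$ largest values $d(i,X)$. If $\Top_k(W)\le\rho\,\Top_k(Y)$ for all $k$, then the same inequality holds for every monotone symmetric norm of the cost vectors, by weak majorization \cite{MO}.

\begin{theorem}\label{thm-norms}
Algorithm~\ref{alg-vote} has distortion at most $\max\{1+2\lambda,\,2+\sqrt2\}$ for every monotone symmetric norm.
\end{theorem}

\begin{proof}
Let $\lambda'=\max\{\lambda,(1+\sqrt2)/2\}$. We may assume $s>0$. We claim that
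\begin{equation}\label{eq-top}
\Top_{sn}(Y)\ge snL/(2\lambda').
\end{equation}
The $(1-s)n$ agents who prefer $W$ to $Y$ are at distance at least $L/2$ from $Y$. This proves the claim if $s\le1/2$. Otherwise take $P$ from Lemma~\ref{lem-witness}. If $s'\le s$, then $\Top_{sn}(Y)\ge s'nL'/2\ge snL/(2\lambda)$. If $s'>s$, then more than $sn$ agents are at distance at least $L'/2\ge\psi(s)L/2\ge sL/2$ from $Y$. Hence
\[
\Top_{sn}(Y)\ge\frac{nL}{2}\big((1-s)+(2s-1)s\big)\ge\frac{nL}{2}(2\sqrt2-2)s,
\]
where we used $2s^2+1\ge2\sqrt2\,s$. This proves \eqref{eq-top}.

As $k$ grows, $\Top_k(Y)$ does not decrease and $\Top_k(Y)/k$ does not increase. So \eqref{eq-top} gives $\min\{k,sn\}L\le2\lambda'\Top_k(Y)$ for all $k$. By \eqref{eq-move},
\[
\Top_k(W)\le\Top_k(Y)+\min\{k,sn\}L\le(1+2\lambda')\Top_k(Y).\qedhere
\]
\end{proof}

\subsection{The Trade-off is Optimal}

All lower bounds in this subsection use one family of instances, with parameters $L\in[1,2]$ and positive integers $h,q$. The candidates are $B$, $D$, and two groups $\mathbf A=\{A_1,\dots,A_h\}$ and $\mathbf C=\{C_1,\dots,C_h\}$. For all $j$ we set $l(A_j,B)=l(C_j,D)=2$. Every other pair is at distance $L$. All distances lie in $[1,2]$, so $l$ is a metric. There are $2q+2h$ agents:
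\begin{center}
\begin{tabular}{ll}
$q$ agents of type 1: & $D\succ\mathbf A\succ B\succ\mathbf C$\\
$q$ agents of type 2: & $B\succ\mathbf C\succ D\succ\mathbf A$\\
an agent $a_j$ for each $j\le h$: & $A_j\succ\text{the rest of }\mathbf A\cup\mathbf C\succ D\succ B$\\
an agent $c_j$ for each $j\le h$: & $C_j\succ\text{the rest of }\mathbf A\cup\mathbf C\succ B\succ D$
\end{tabular}
\end{center}
The orders left unspecified do not matter. Apart from them, the instance is symmetric under exchanging $\mathbf A$ with $\mathbf C$ and $B$ with $D$.

\begin{lemma}\label{lem-instance}
The following statements and their mirror images hold.
\begin{enumerate}
\item There is a consistent metric with $SC(B)=q+2h$, and with $SC(A_j)=3q+2h$ and $SC(C_j)=(1+2L)q+2h$ for all $j$.
\item For each $j$ there is a consistent metric in which $\med(W)/\med(A_j)\ge1+2\,l(A_j,W)/L$ for all $W$.
\end{enumerate}
\end{lemma}

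\begin{proof}
For the first statement, attach the type 1 agents to $\{B,D\}\cup\mathbf A$ at distance 1. They are then at distance $1+L$ from $\mathbf C$. Attach the type 2 agents to $\{B\}$ at distance 0. They are at distance $L$ from $\mathbf C$ and $D$, and at distance 2 from $\mathbf A$. Attach the other $2h$ agents to $\cF$ at distance 1. All rankings are consistent, and the costs are as stated.

For the second statement, attach the following agents at distance $L/2$.
\begin{itemize}
\item The type 1 agents are attached to $\{D\}\cup\mathbf A$. They are at distance $3L/2$ from $B$ and $\mathbf C$.
\item Agent $a_j$ is attached to $\{A_j\}$. It is at distance $L/2+2$ from $B$, and $3L/2$ from every candidate other than $A_j$ and $B$.
\item Agent $c_1$ and the agents $a_{j'}$ with $j'\ne j$ are attached to $\mathbf A\cup\mathbf C$. They are at distance $3L/2$ from $B$ and $D$.
\end{itemize}
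Attach all remaining agents to $\cF$ at distance 3. Again all rankings are consistent. The list above contains exactly $q+h+1=\lfloor n/2\rfloor+1$ agents, so $\med(A_j)=L/2$. For any $W$ we have $d(a_j,W)\le3$, so at most $q+h$ agents are strictly closer to $W$ than $a_j$ is. Hence $\med(W)\ge d(a_j,W)=L/2+l(A_j,W)$.
\end{proof}

Take $h=1$. Lemma~\ref{lem-instance} shows that every candidate is bad for one of the two objectives:
\begin{equation}\label{eq-dilemma}
\begin{array}{l}
\text{$A_1$ and $C_1$ have total-cost distortion at least } \dfrac{(1+2L)q+2}{q+2},\\[2mm]
\text{$B$ and $D$ have median distortion at least } 1+4/L.
\end{array}
\end{equation}

\begin{theorem}\label{thm-frontier}
Given the rankings and $l$, some deterministic mechanism achieves $(\alpha,\beta)$ if and only if $\alpha\ge3$, $\beta\ge3$ and $(\alpha-1)(\beta-1)\ge8$.
\end{theorem}

\begin{proof}
For sufficiency, apply Theorem~\ref{thm-upper} with $\lambda=\min\{2,(\alpha-1)/2\}$.

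The bounds $\alpha,\beta\ge3$ come from the usual example \cite{ABP}. Two candidates are at distance 2, and each is the favorite of one of two agents. Put the winner's supporter at the midpoint. Attaching the other agent to the loser at distance 0 gives ratio 3 for the total cost, and attaching it at distance 1 gives ratio 3 for the median.

If $\alpha\ge5$, these bounds already give $(\alpha-1)(\beta-1)\ge8$. Otherwise take any $L\in((\alpha-1)/2,\,2]$. By \eqref{eq-dilemma}, the mechanism must choose $B$ or $D$ when $q$ is large, so $\beta\ge1+4/L$. Now let $L$ decrease to $(\alpha-1)/2$.
\end{proof}

\begin{corollary}
With $\lambda=\sqrt2$, Algorithm~\ref{alg-vote} has distortion at most $1+2\sqrt2$ for all monotone symmetric norms and all upper percentiles. No deterministic mechanism has a smaller bound for both the total and the median cost.
\end{corollary}

\subsubsection{Less Information, and Randomization}

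The median rule of \cite{AZ} needs only ordinal information about $l$. The next theorem shows that no ordinal information about $l$ gives any point of the curve other than its two ends.

\begin{theorem}\label{thm-order}
Suppose that a deterministic mechanism sees the rankings and the order of all distances between candidates, but not their values. It can achieve $(\alpha,\beta)$ if and only if $\alpha,\beta\ge3$ and $\max\{\alpha,\beta\}\ge5$.
\end{theorem}

\begin{proof}
The bounds $\alpha,\beta\ge3$ hold as before. With $h=1$, the input of the mechanism is the same for all $L\in(1,2)$. If it chooses $B$ or $D$ for some $q$, then \eqref{eq-dilemma} with $L\to1$ gives $\beta\ge5$. Otherwise $L\to2$ and $q\to\infty$ give $\alpha\ge5$.

The pair $(5,3)$ is achieved in \cite{AZ}. For $(3,5)$ we use the result of \cite{GHS}: from the rankings one can find a candidate $W$ and a permutation $\pi$ of the agents such that each $i$ weakly prefers $W$ to the top choice of $\pi(i)$, and any such $W$ has total-cost distortion at most 3. Fix $Y$ and let $r=\med(Y)$. More than half of the agents are within $r$ of $Y$, so some $i$ and $\pi(i)$ both are. The top choice of $\pi(i)$ is within $r$ of $\pi(i)$, and so $d(i,W)\le3r$. Thus $l(W,Y)\le4r$ and $\med(W)\le5r$.
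\end{proof}

\begin{theorem}\label{thm-random}
Every randomized mechanism with median distortion at most 3 has total-cost distortion at least 4.
\end{theorem}

\begin{proof}
Fix $L\in(1,2)$, and let $p$ be the probability of choosing $B$ or $D$. Average over the $2h$ metrics given by part 2 of Lemma~\ref{lem-instance} and its mirror image. A member of $\mathbf A\cup\mathbf C$ has average ratio at least $3-1/h$, while $B$ and $D$ have average ratio at least $2+2/L$. Hence $3\ge3-1/h+p(2/L-1)$, so $p\to0$ as $h\to\infty$.

Now average over the two metrics given by part 1. As $q/h\to\infty$, each member of $\mathbf A\cup\mathbf C$ has average ratio at least $2+L-o(1)$. So the total-cost distortion is at least $2+L$ for every $L<2$.
\end{proof}

\section{Model and Notation: Facility Assignment Problems}

We follow the framework of \cite{AZ}. A mechanism outputs an assignment $x:\cA\to\cF$, and a facility is open if some agent is assigned to it. Distortion is defined as before. A \emph{top-choice mechanism} sees $l$, the parameters of the problem, and the favorite facility $t_i$ of each agent. Like any mechanism in this framework, it decides the assignment as well as the open facilities.

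\subsection{The Problems}

\textbf{$k$-center.} Open at most $k$ facilities and minimize $\max_i d(i,x(i))$.

\smallskip\noindent\textbf{$k$-median.} Open at most $k$ facilities and minimize $\sum_i d(i,x(i))$. In the version with \emph{specified sites}, only a given subset of $\cF$ may be opened, and $t_i$ is still the favorite in all of $\cF$.

\smallskip\noindent\textbf{Facility location.} Each facility has an opening cost. Minimize the cost of the open facilities plus $\sum_i d(i,x(i))$.

\smallskip
The \emph{projected} instance moves each agent $i$ to $t_i$, so that all its distances are known. By \cite[Theorem 5.1]{AZ}, a $\beta$-approximate solution of the projected instance has distortion at most $1+2\beta$. In particular, all the problems above have distortion at most 3 when running time is ignored. We write $\gamma^*=3.168\ldots$ for the root of $\gamma=3+4e^{-\gamma}$.

\section{Distortion of Facility Assignment Problems}

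\subsection{$k$-center}

The projected $k$-center instance has a 2-approximation \cite{HS}, which gives distortion 5 \cite{AZ}. Full rankings do not improve this.

\begin{theorem}\label{thm-center}
Let $\epsilon\in(0,1)$. If a polynomial-time mechanism for $k$-center, given $l$ and full rankings, has distortion at most $5-\epsilon$, then $\mathrm{NP}=\mathrm{RP}$. If it is deterministic, then $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\begin{proof}
We decide whether a graph $G$ with $m\ge1$ edges has a vertex cover of size at most $\kappa$. Take $c=2\lceil2m\ln(10/\epsilon)\rceil$ disjoint copies of $G$, and let $k=c\kappa+c/2$. Each vertex is a facility. Each edge $e=uv$ has an agent, a further facility $t_e$, and a triple $Z_e=\{t_e,u,v\}$. Two facilities are at distance 2 if they lie in a common triple, and at distance 4 otherwise. The agent of $e$ ranks $t_e$ first, then $u$ and $v$, and then the other facilities by increasing distance from $Z_e$.

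This ranking is consistent with attaching the agent to $Z_e$ at distance 1. It is also consistent with attaching it to $\{t_e\}$ at distance 1, in which case every facility outside $Z_e$ is at distance 5.

Say that the mechanism \emph{succeeds} if fewer than $c/2$ triples contain no open facility. In that case, replace each open $t_e$ by an endpoint of $e$, and add an endpoint of each missed edge. This gives a vertex cover of all copies with fewer than $c(\kappa+1)$ vertices. So $G$ has a vertex cover of size at most $\kappa$.

Conversely, suppose that $G$ has such a cover. Draw $c/2$ agents independently and uniformly, and attach each drawn agent to its $\{t_e\}$ at distance 1. Attach the other agents to their triples at distance 1. The optimal cost is at most 1: open the cover in every copy, and $t_e$ for every drawn agent. The input of the mechanism does not depend on the draw. If the mechanism fails, then we draw an agent with a missed triple except with probability $(1-\frac1{2m})^{c/2}\le\epsilon/10$, and the cost is then 5. Hence
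\[
(5-\epsilon/2)\Pr[\text{failure}]\le5-\epsilon .
\]
So the mechanism succeeds with probability at least $\epsilon/10$, and always if it is deterministic.
\end{proof}

\subsection{Lower Bounds for Facility Location and $k$-median}

\begin{theorem}\label{thm-lower}
Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time top-choice mechanism, even a randomized one, has distortion at most $\rho'$ for a constant $\rho'<\rho$, where
\[
\rho=\begin{cases}\gamma^* & \text{for facility location,}\\ 3+4/e & \text{for $k$-median with specified sites,}\\ 3+2/e & \text{for $k$-median.}\end{cases}
\]
\end{theorem}

We use the theorem of Dinur and Steurer \cite{DS}: for every $\delta>0$, it is NP-hard to approximate set cover within $(1-\delta)$ times the natural logarithm of the instance size.

Fix a rational $\epsilon\in(0,1/100]$ with $\rho'\le\rho-40\epsilon$. Let $R=\lceil1/\epsilon\rceil$ and $\Theta=\ln(R/\epsilon)$. Let $\cS$ be a family of subsets of a nonempty set $U$, and suppose that some $\kappa$ members of $\cS$ cover $U$. We are given $\kappa$ but not the cover. Call a subfamily of $\theta\kappa$ sets \emph{efficient} if $\theta\le\Theta$ and it leaves less than an $e^{-(1+\epsilon)\theta}$ fraction of $U$ uncovered. We will use the mechanism to find an efficient subfamily.

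\paragraph{The instance.} Let $\Delta=\lceil R|\cS|/\epsilon^2\rceil$, $M=\lceil8\Delta^2R^3/\epsilon\rceil$ and $n=\Delta M$. There is a \emph{set facility} $(j,c,S)$ for each layer $j\in[R]$, copy $c\in[M]$ and set $S\in\cS$. The set facilities with a given $(j,c)$ form a \emph{block}. Each of the $n$ agents also has its own facility $t_i$, which is its top choice.

For each agent $i$ and layer $j$, draw $c_{ij}\in[M]$ and $u_{ij}\in U$ independently and uniformly. Join $t_i$ by a unit edge to every $(j,c_{ij},S)$ with $u_{ij}\in S$. This graph is bipartite. Let $l$ be its shortest-path metric, capped at 3.

Every layer contains a good solution. Let $Y^j$ consist of the $\kappa$ covering sets in each of the $M$ blocks of layer $j$, and let $y_{ij}\in Y^j$ be a neighbor of $t_i$. Define the metric $d_j$ by attaching each agent $i$ to $\{t_i,y_{ij}\}$ at distance $1/2$, so that
\[
d_j(i,f)=\tfrac12+\min\{l(t_i,f),\,l(y_{ij},f)\}.
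\]
All $R$ metrics agree with $l$ and with the top choices. Under $d_j$, the $\kappa M$ facilities of $Y^j$ serve the agents with total distance $n/2$.

\paragraph{Typical instances.} For a collection $X$ of set facilities, let $u(X)$ be the fraction of agents $i$ such that $t_i$ has no neighbor in $X$. Let $\bar u(X)$ be its expectation. Call agent $i$ \emph{tangled} if one of the following holds.
\begin{itemize}
\item[(a)] Some $i'\ne i$ has $c_{i'j}=c_{ij}$ for two different layers $j$.
\item[(b)] There are distinct $i',i''\ne i$ and distinct layers $j,j',j_0$ with $c_{i'j}=c_{ij}$, $c_{i''j'}=c_{ij'}$ and $c_{i'j_0}=c_{i''j_0}$.
\end{itemize}
The instance is \emph{typical} if at most $\epsilon n$ agents are tangled and $u(X)\ge\bar u(X)-\epsilon$ for every $X$.

\begin{lemma}\label{lem-typical}
The instance is typical with probability at least $1/2$.
\end{lemma}

\begin{proof}
An agent is tangled with probability at most $nR^2/M^2+n^2R^3/M^3\le2\Delta^2R^3/M\le\epsilon/4$. By Markov's inequality, the first condition fails with probability at most $1/4$. There are $K=RM|\cS|$ set facilities, and $\epsilon^2n\ge K$. By Hoeffding's inequality and a union bound, the second condition fails with probability at most $2^Ke^{-2K}\le1/4$.
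\end{proof}

The next lemma is the reason for using many layers. On average over the metrics, an agent pays its distance to its top choice and then the whole projected distance as well.

\begin{lemma}\label{lem-add}
In a typical instance, every assignment $x$ satisfies
\[
\frac1R\sum_{j=1}^R\sum_i d_j(i,x(i))\ \ge\ \sum_i\Big(\tfrac12+l(t_i,x(i))\Big)-11\epsilon n .
\]
\end{lemma}

\begin{proof}
Let $i$ be an untangled agent and $f$ a facility. We claim that $l(y_{ij},f)\ge l(t_i,f)$ for all but at most two layers $j$. This is clear if $f=t_i$.

Suppose that $f=t_{i'}$ with $i'\ne i$. Then $l(y_{ij},f)$ is 1 or 3. It is 1 only if $c_{i'j}=c_{ij}$, which by (a) happens for at most one $j$.

Suppose instead that $f$ is a set facility in layer $j_0$, and consider the layers $j\ne j_0$. Then $l(y_{ij},f)\ge2$, which suffices if $f$ is adjacent to $t_i$. If $f$ is not adjacent to $t_i$, the inequality can fail only when $y_{ij}$ and $f$ have a common neighbor $t_{i'}$, and necessarily $i'\ne i$. Two such layers would give (a) if the two common neighbors are equal, and (b) otherwise. This proves the claim.

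The average of $d_j(i,f)$ is therefore at least $(1-2\epsilon)(\frac12+l(t_i,f))$. Each term $\frac12+l(t_i,f)$ is at most $7/2$. So the factor $1-2\epsilon$ loses at most $7\epsilon n$ in total, and dropping the tangled agents loses at most $\frac72\epsilon n$.
\end{proof}

\begin{lemma}\label{lem-cover}
In a typical instance, let $X$ consist of $\theta\kappa M$ set facilities. If there is no block in which $X$ selects an efficient subfamily, then $u(X)\ge e^{-\theta}-3\epsilon$.
\end{lemma}

\begin{proof}
Suppose that $X$ selects $\theta_{jc}\kappa$ sets in block $(j,c)$, leaving a fraction $v_{jc}$ of $U$ uncovered. This subfamily is not efficient, so
\[
v_{jc}\ge e^{-(1+\epsilon)\theta_{jc}}-e^{-\Theta};
\]
when $\theta_{jc}>\Theta$ the right side is negative. Let $\theta_j$ and $v_j$ be the averages over $c$. By convexity, $v_j\ge e^{-(1+\epsilon)\theta_j}-e^{-\Theta}$. The layers are independent, so $\bar u(X)=\prod_jv_j$. Lowering one factor in a product of numbers in $[0,1]$ by at most $e^{-\Theta}$ lowers the product by at most $e^{-\Theta}$. Since $\sum_j\theta_j=\theta$, we get
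\[
\bar u(X)\ge e^{-(1+\epsilon)\theta}-Re^{-\Theta}\ge e^{-\theta}(1-\epsilon\theta)-\epsilon\ge e^{-\theta}-2\epsilon .
\]
Typicality costs one more $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
For each problem we choose the parameters and a number $T$ which bounds the optimal cost under every $d_j$. Consider a typical instance and an assignment $x$, and let $X$ be its $\theta\kappa M$ open set facilities. We first show:
\begin{equation}\label{eq-claim}
\begin{array}{l}
\text{if $X$ selects no efficient subfamily, then the cost of $x$,}\\
\text{averaged over $d_1,\dots,d_R$, is at least $(\rho-38\epsilon)T$.}
\end{array}
\end{equation}
If $x$ opens no $t_i$, then $l(t_i,x(i))\ge1$ for all $i$, and $l(t_i,x(i))=3$ for the agents counted by $u(X)$. By Lemmas~\ref{lem-add} and~\ref{lem-cover}, the average total distance is then at least
\begin{equation}\label{eq-conn}
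n\big(\tfrac32+2u(X)\big)-11\epsilon n\ \ge\ \frac n2\big(3+4e^{-\theta}-34\epsilon\big).
\end{equation}

\emph{$k$-median with specified sites.} Only set facilities may be opened, $k=\kappa M$, and $T=n/2$. Since $\theta\le1$, \eqref{eq-conn} gives \eqref{eq-claim}.

\emph{$k$-median.} Again $k=\kappa M$ and $T=n/2$. At most $k\le\epsilon n$ agents are assigned to their own $t_i$. Every other agent has $l(t_i,x(i))\ge1$, and $l(t_i,x(i))\ge2$ if it is counted by $u(X)$. The average cost is thus at least
\[
n\big(\tfrac32+u(X)\big)-2\epsilon n-11\epsilon n\ge\frac n2\big(3+2/e-32\epsilon\big).
\]

\emph{Facility location.} Take a rational $\phi\in[4e^{-\gamma^*},\,4e^{-\gamma^*}+\epsilon]$. Each set facility costs $\phi n/(2\kappa M)$, each $t_i$ costs $5n$, and $T=(1+\phi)n/2\le n$. If $x$ opens some $t_i$, then \eqref{eq-claim} is immediate. Otherwise its average cost is at least $\frac n2(\theta\phi+3+4e^{-\theta}-34\epsilon)$. By convexity $e^{-\theta}\ge e^{-\gamma^*}(1+\gamma^*-\theta)$, so
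\[
\theta\phi+3+4e^{-\theta}\ge3+4e^{-\gamma^*}(1+\gamma^*)=\gamma^*(1+4e^{-\gamma^*})\ge\gamma^*(1+\phi)-4\epsilon .
\]
This proves \eqref{eq-claim} in all three cases.

Now run a mechanism with distortion at most $\rho-40\epsilon$. Its input is the same under every $d_j$, so its expected average cost is at most $(\rho-40\epsilon)T$. By \eqref{eq-claim}, on a typical instance it selects an efficient subfamily with probability at least $2\epsilon/\rho\ge2\epsilon/5$. By Lemma~\ref{lem-typical}, one trial succeeds with probability at least $\epsilon/5$. Success can be checked, so repetition finds an efficient subfamily in polynomial time with high probability.

Finally we iterate, as in \cite{GK}. Take an efficient subfamily, delete the elements which it covers, and repeat on the remaining elements, which can still be covered by $\kappa$ sets. Every round deletes an element. At least one element remains before the last round, so the values of $\theta$ in the earlier rounds sum to at most $\ln|U|/(1+\epsilon)$. The resulting cover has at most
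\[
\kappa\Big(\frac{\ln|U|}{1+\epsilon}+\Theta\Big)
\]
sets. Trying all values of $\kappa$, with a polynomial limit on the number of trials, gives a randomized polynomial-time approximation for set cover with this factor. As $\Theta$ is a constant, \cite{DS} implies $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\subsection{Upper Bounds}

For facility location, the reduction of \cite{AZ} inflates only the distance cost. It therefore pays to open more facilities than an ordinary approximation algorithm would. The following rounding bound is known \cite{CS,Svi,BA}; we include a proof for the range that we need.

\begin{lemma}\label{lem-round}
Let $\gamma\in[3,4]$ be rational. A fractional solution of a metric facility location instance, with opening cost $O$ and distance cost $C$, can be rounded in deterministic polynomial time to a solution of cost at most $\gamma O+(1+2e^{-\gamma})C$.
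\end{lemma}

\begin{proof}
Let $y_f$ be the fractional openings. Split facilities into co-located pieces so that $\gamma y_f\le1$ for each piece, and so that the nearest mass $1/\gamma$ to each agent $i$ is a set $N_i$ of whole pieces. Let $r_i$ be the largest distance from $i$ to $N_i$. Scan the agents by increasing $r_i$, and select $N_i$ if it is disjoint from the sets selected so far. Open exactly one piece in each selected set, choosing $f$ with probability $\gamma y_f$. Open every other piece $f$ with probability $\gamma y_f$. All these choices are independent.

The expected opening cost is at most $\gamma O$. Each $N_i$ meets a selected set $N_{i'}$ with $r_{i'}\le r_i$, so $i$ has an open facility within $3r_i$. Let $m(r)$ be the mass within distance $r$ of $i$, capped at 1. With probability at most $e^{-\gamma m(r)}$, nothing within distance $r$ is open. So the expected distance of $i$ is at most
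\[
\int_0^{3r_i}e^{-\gamma m(r)}\,dr=\int_0^{r_i}\big(e^{-\gamma m(r)}+2e^{-\gamma}\big)dr+\int_{r_i}^{3r_i}\big(e^{-\gamma m(r)}-e^{-\gamma}\big)dr .
\]
Both integrands on the right are at most $(1+2e^{-\gamma})(1-m(r))$. By convexity it suffices to check this at the endpoints, which are $m\in\{0,1/\gamma\}$ for the first and $m\in\{0,1\}$ for the second. The only nontrivial case is $1/e+2e^{-\gamma}<2/3\le1-1/\gamma$. The fractional distance cost of $i$ is at least $\int_0^\infty(1-m(r))\,dr$, which proves the bound in expectation.

The expected cost can be computed after fixing any of the independent choices. So the method of conditional expectations removes the randomness.
\end{proof}

\begin{theorem}\label{thm-matching-upper}
For every $\epsilon>0$ there are deterministic polynomial-time top-choice mechanisms with distortion at most $\gamma^*+\epsilon$ for facility location, and at most $3+4/e+\epsilon$ for $k$-median, with or without specified sites.
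\end{theorem}

\begin{proof}
The $k$-median bound follows by running the algorithm of \cite{OAI} on the projected instance. For every $\delta>0$, that algorithm is a deterministic polynomial-time $(1+2/e+\delta)$-approximation for metric $k$-median with specified candidate facilities.

For facility location, take a rational $\gamma\in[\gamma^*,\min\{4,\gamma^*+\epsilon\}]$, so that $1+2e^{-\gamma}\le(\gamma-1)/2$. On the projected instance, find a fractional solution which minimizes $\gamma O+\frac{\gamma-1}2C$. Round it to an assignment $x$ by Lemma~\ref{lem-round}.

Let $x^*$ be optimal for the true distances, with opening cost $O^*$ and distance cost $C^*$. Since $d(i,t_i)\le d(i,x^*(i))$, we have $l(t_i,x^*(i))\le2d(i,x^*(i))$. So the projected cost of $x$ is at most $\gamma O^*+(\gamma-1)C^*$. Moving the agents back to their true positions adds at most $\sum_id(i,t_i)\le C^*$. The total is at most $\gamma(O^*+C^*)$.
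\end{proof}

\section{Conclusion}

With known candidate positions, distortion 3 is attainable for one objective and unlimited computation, but neither condition can be dropped. For the total and the median cost, the deterministic guarantees are described exactly by the curve $(\alpha-1)(\beta-1)=8$. In polynomial time, and assuming $\mathrm{NP}\ne\mathrm{RP}$, the optimal distortion is 5 for $k$-center. For top-choice mechanisms it is $\gamma^*$ for facility location and $3+4/e$ for $k$-median with specified sites.

Our results fall short of a complete answer in three places. For $k$-median in which every facility may be opened, a gap remains between $3+2/e$ and $3+4/e$. Theorem~\ref{thm-lower} concerns top choices only, and it says nothing about facility location or $k$-median with full rankings. Finally, for randomized voting rules we have ruled out the pair $(3,3)$, but we have not determined the whole trade-off.

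\begin{thebibliography}{99}

\bibitem{ABP} E. Anshelevich, O. Bhardwaj, and J. Postl. Approximating optimal social choice under metric preferences. In \emph{AAAI 2015}.

\bibitem{AZ} E. Anshelevich and W. Zhu. Ordinal approximation for social choice, matching, and facility location problems given candidate positions. arXiv:1805.03103, 2018. Journal version in \emph{ACM Transactions on Economics and Computation}, 9(2), 2021.

\bibitem{Birge} L. Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Annales de l'IHP Probabilit\'es et Statistiques}, 42(3), 2006.

\bibitem{Bur} J. Burkhardt, I. Caragiannis, K. Fehrs, M. Russo, C. Schwiegelshohn, and S. Shyam. Low-distortion clustering with ordinal and limited cardinal information. In \emph{AAAI 2024}.

\bibitem{BA} J. Byrka and K. Aardal. An optimal bifactor approximation algorithm for the metric uncapacitated facility location problem. \emph{SIAM Journal on Computing}, 39(6), 2010.

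\bibitem{Cai} Z. Cai, F. Frank, J. Hastings, P. Ramakrishnan, K. Wang, and Q. Ye. Stable voting rules on the edge of optimal metric distortion. arXiv:2609.08259, 2026.

\bibitem{CR} M. Charikar and P. Ramakrishnan. Metric distortion bounds for randomized social choice. In \emph{SODA 2022}.

\bibitem{CRTW} M. Charikar, P. Ramakrishnan, Z. Tan, and K. Wang. Metric distortion for tournament voting and beyond. In \emph{EC 2025}.

\bibitem{CS} F. A. Chudak and D. B. Shmoys. Improved approximation algorithms for the uncapacitated facility location problem. \emph{SIAM Journal on Computing}, 33(1), 2003.

\bibitem{DS} I. Dinur and D. Steurer. Analytical approach to parallel repetition. In \emph{STOC 2014}.

\bibitem{GHS} V. Gkatzelis, D. Halpern, and N. Shah. Resolving the optimal metric distortion conjecture. In \emph{FOCS 2020}.

\bibitem{GKRSV} V. Gkatzelis, H. Karimi, E. Rewinski, M. Shamsipour, and A. A. Voudouris. Metric facility assignment with partial information. arXiv:2606.05905, 2026.

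\bibitem{GKM} A. Goel, A. K. Krishnaswamy, and K. Munagala. Metric distortion of social choice rules: Lower bounds and fairness properties. In \emph{EC 2017}.

\bibitem{GK} S. Guha and S. Khuller. Greedy strikes back: Improved facility location algorithms. \emph{Journal of Algorithms}, 31(1), 1999.

\bibitem{HJA} Y. Han, C. Jerrett, and E. Anshelevich. Optimizing multiple simultaneous objectives for voting and facility location. In \emph{AAAI 2023}.

\bibitem{HS} D. S. Hochbaum and D. B. Shmoys. A best possible heuristic for the $k$-center problem. \emph{Mathematics of Operations Research}, 10(2), 1985.

\bibitem{HN} W.-L. Hsu and G. L. Nemhauser. Easy and hard bottleneck location problems. \emph{Discrete Applied Mathematics}, 1(3), 1979.

\bibitem{JMS} K. Jain, M. Mahdian, and A. Saberi. A new greedy approach for facility location problems. In \emph{STOC 2002}.

\bibitem{KK} F. E. Kizilkaya and D. Kempe. Plurality veto: A simple voting rule achieving optimal metric distortion. In \emph{IJCAI 2022}.

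\bibitem{MO} A. W. Marshall, I. Olkin, and B. C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, second edition, 2011.

\bibitem{OAI} OpenAI. The approximation threshold for metric $k$-median. Preprint, \url{github.com/openai/math}, September 2026.

\bibitem{PR} A. D. Procaccia and J. S. Rosenschein. The distortion of cardinal preferences in voting. In \emph{CIA 2006}.

\bibitem{PS} H. Pulyassary and C. Swamy. Constant-factor distortion mechanisms for $k$-committee election. In \emph{AAAI 2025}.

\bibitem{Svi} M. Sviridenko. An improved approximation algorithm for the metric uncapacitated facility location problem. In \emph{IPCO 2002}.

\bibitem{Vou} A. A. Voudouris. Group-fair metric distortion of facility assignment problems. arXiv:2608.16252, 2026.

\end{thebibliography}
\end{document}
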